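# The Long-Time Limit of an Interacting Particle Algorithm Can Depend Arbitrarily on the Number of Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi, Hsieh and Krause showed that stochastic approximation schemes for $N$ interacting particles inherit the long-time behavior of the $N$-particle diffusion. To let $N\to\infty$, they assume uniform propagation of chaos. We show that without this assumption, the limits for $N$ and $N+1$ particles can be unrelated. Fix $r\ge2$, $d\ge16r+35$, and any sequence $(a_N)$ in the unit ball of a coordinate hyperplane of $\mathbb R^d$. We construct one dissipative $C^r$ drift, with nondegenerate additive noise, for which every scheme in their framework converges to a law whose particles are asymptotically Gaussian with mean $a_N$. The limit can therefore reveal whether $N$ is prime. The particles interact only through a nonlinear function of their mean, and every mean-field solution converges to one of a continuum of equilibria. For compactly supported functions of the mean, we also prove that such universality requires $d\ge\sqrt r$.

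## 1 Introduction

The number of particles in a mean-field algorithm is usually treated as a resolution parameter. One expects a run with $N+1$ particles to resemble a run with $N$, especially when every particle receives independent Gaussian noise. For Lipschitz systems on bounded time intervals, this follows from propagation of chaos. We ask whether it remains true when the algorithm is run to convergence.

The question arises from the work of Karimi, Hsieh and Krause [12]. For Lipschitz drifts that are dissipative on average, they identify the long-time behavior of a broad class of schemes at each fixed $N$. Adding uniform propagation of chaos, they deduce [12, Eq. (13)] that the iterates satisfy

$$\lim_{k\to\infty}\frac1N\sum_{i=1}^N\mathcal W_2^2(x_k^i,\mu_\infty)\le\frac CN,\tag{1}$$

where $\mu_\infty$ is the limit of the mean-field equation. The added hypothesis is often hard to verify, and it can fail through metastability [3]. One would like to retain a weaker conclusion without it, such as the agreement of the limits for consecutive large values of $N$.

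**§ Contributions.** We show that even this conclusion is unavailable.

1. For $r\ge2$ and $d\ge16r+35$, a single $C^r$ drift satisfying the hypotheses of [12, Theorem 1] can realize any sequence of limiting means in a $(d-1)$-dimensional unit ball (Theorem 1). The drift does not depend on $N$, and it is an arbitrarily small $C^r$ perturbation of a gradient drift.

2. For interactions through a compactly supported Lipschitz function of the mean, the stationary law has sensitivity $O(N^d)$ to that function, however slowly the system mixes (Theorem 2). Consequently, Theorem 1 is false when $d<\sqrt r$, and its $C^\infty$ version is false in every dimension.

3. For gradient interactions through the mean, and for bounded pair potentials, consecutive limits do agree (Proposition 1).

## 2 Illustration: A Treadmill That Measures Noise

This section is informal. In our systems, the particle mean solves a closed equation

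$$dM_t=v(M_t)\,dt+\sqrt{2/N}\,dB_t.\tag{Mean}$$

The only trace of $N$ is the noise level. The field $v$ must therefore distinguish $1/n$ from $1/(n+1)$.

Take a long strip with coordinates $(s,y)$, and let $v$ push $y$ toward zero. The function $\ell=s+y^2/2$ has Laplacian one. If we arrange that $v\cdot\nabla\ell=-g(\ell)$, then Itô's formula gives

$$d\ell(M_t)=\Big(\frac1N-g(\ell(M_t))\Big)dt+d(\text{martingale}).$$

The noise walks forward at speed exactly $1/N$ on a belt that moves backward at speed $g$. Choose

$$g(\ell)=\frac1n\Big(1+\frac{\ell}{4n^3}\Big),\qquad|\ell|\lesssim n^2.\tag{2}$$

If $N<n$, the walker leaves at the front. If $N>n$, it leaves at the back. If $N=n$, the net drift points toward the middle. This drift is tiny, but the belt is long enough to make it a deep trap.

In high dimension, such a belt can be wound around a small torus while keeping $\Delta\ell=1$, because polar angles are harmonic. We place one treadmill near $a_n$ for each large $n$. The system with $N$ particles passes through the others and is held by the $N$th.

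## 3 Limits of Systems Interacting Through Their Mean

### 3.1 The systems and the schemes

Let $F:\mathbb R^d\to\mathbb R^d$ be Lipschitz and compactly supported, and write $\bar\mu=\int x\,\mu(dx)$. We consider

$$b(x,\mu)=-x+F(\bar\mu),\qquad dX_t^i=b(X_t^i,\widehat\mu_t)\,dt+\sqrt2\,dW_t^i,\quad i=1,\dots,N,\tag{Sys}$$

where $\widehat\mu_t$ is the empirical measure. The mean-field equation replaces $\widehat\mu_t$ by the law of the particle.

The drift is Lipschitz in $(x,\mu)$, even for $\mathcal W_1$, and $\langle x,b(x,\mu)\rangle\le-|x|^2+\|F\|_\infty|x|$. Assumptions 1–3 of [12] and dissipativity on average therefore hold.

The schemes have the form

$$x_{k+1}^i=x_k^i+\gamma_{k+1}\{b(x_k^i,\widehat\mu_k)+P_{k+1}^i\}+\sqrt{2\gamma_{k+1}}\,\xi_{k+1}^i,\tag{SAA}$$

with independent standard Gaussians $\xi_k^i$ and a square-integrable initialization. We call a scheme *admissible* if it satisfies Assumptions 4–5 of [12]:

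- The perturbation is a martingale difference with bounded second moments, plus a bias with conditional second moment $O(\gamma_{k+1}^2|\boldsymbol b(x_k)|^2+\gamma_{k+1})$. Here $\boldsymbol b$ stacks the $N$ drifts.
- The steps decrease and satisfy the Robbins–Monro conditions and [12, Eq. (11)].

Every admissible scheme converges in $\mathcal W_2$ to the unique invariant law $\pi_N$ of (Sys); see Lemma A.1. The mean solves (Mean) with $v(z)=F(z)-z$. We denote its invariant law by $p_N$, or by $p_N^F$.

### 3.2 Main Results

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $F_0(z)=\chi(|z|-2)z$. This is a gradient field, and under it each particle is simply attracted to the mean whenever $|\bar\mu|\le2$. Put

$$\mathbb D=\{a\in\mathbb R^d:|a|\le1,\ a\cdot e_d=0\}.$$

**Theorem 1.** *Let $r\ge2$ and $d\ge16r+35$ be integers, let $\eta>0$, and let $(a_N)$ be any sequence in $\mathbb D$. There are a compactly supported $F\in C^r$ with $\|F-F_0\|_{C^r}\le\eta$ and a constant $C$ such that:*

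- *For every $N$ and every admissible scheme,*
$$\lim_{k\to\infty}\frac1N\mathcal W_2^2\big(\mathrm{law}(x_k),\,\mathcal N(a_N,I)^{\otimes N}\big)\le CN^{-1/(4r+8)}.\tag{3}$$
- *Every mean-field solution with a square-integrable initial law converges in $\mathcal W_2$ to a stationary solution. All the laws $\mathcal N(a,I)$ with $a\in\mathbb D$ are stationary.*

*Proof sketch.* We add disjoint treadmills to $F_0$. Each treadmill with $n\ne N$ is either too weak to matter or releases the mean in polynomial time. The mean finds the $N$th treadmill in expected time at most $\exp(CN^{1/3})$, and with high probability stays there for time $\exp(cN^{1/2})$. Appendix B gives the full proof. ∎

The next theorem, proved in Appendix C.1, bounds how much any such construction can amplify a perturbation.

**Theorem 2.** *Let $d\ge1$. Suppose that $F$ and $\widetilde F$ are Lipschitz, bounded by $R$, and supported in the ball of radius $R$. Then, for all $N\ge1$,*

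$$\|p_N^F-p_N^{\widetilde F}\|_{\mathrm{TV}}\le C(d,R)\,N^d\,\|F-\widetilde F\|_{L^1}.$$

**§ A note on the literature.** Through (Mean), Theorem 1 also concerns the small-noise limits studied by Freidlin and Wentzell [6]. The closest earlier examples are those of van Enter and Ruszel [5] and Chazottes and Hochman [4], in which Gibbs states fail to converge as the temperature vanishes. Gayral, Sablik and Taati [7] realize general connected accumulation sets, subject to a computability condition. These constructions switch states across widely separated temperature scales. Theorem 1 prescribes the state separately at every integer inverse temperature.

Chaotic size dependence is known for disordered systems [15], including mean-field ones [14], where additional sites bring fresh quenched randomness. Population protocols can compute the parity of $N$ through exact discrete transitions [1]. Our particles are identical and noisy in every coordinate, and we know of no earlier example of arbitrary dependence on $N$ in this setting. For positive results on smooth non-pairwise interactions under further hypotheses, see [2].

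Two ideas in the construction have precedents: confinement created by noise [10], and sharper discrimination through a sequence of driven steps, as in kinetic proofreading [11]. Theorem 2 is a diffusion analogue of O'Cinneide's perturbation bound for finite Markov chains [16].

## 4 Consequences and Limitations

Proofs for this section are in Appendix C.

### 4.1 Encoding a Set of Integers

**Corollary 1.** *Let $r\ge2$ and $d\ge16r+35$, and let $A\subset\mathbb N$ be infinite with infinite complement. There is a $C^r$ system (Sys) whose limiting one-particle law tends in $\mathcal W_2$ to $\mathcal N(e_1,I)$ along $N\in A$ and to $\mathcal N(-e_1,I)$ along $N\notin A$. For every $\mu_\infty\in\mathscr P_2(\mathbb R^d)$, the left side of (1) then has upper limit at least $1$ as $N\to\infty$.*

The set $A$ may consist of the even numbers or the primes. No choice of admissible scheme removes the effect.

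### 4.2 Smoothness Versus Dimension

Say that $F$ *realizes* $s\in\{-1,1\}^{\mathbb N}$ if the $\mathcal W_2$ distance from the one-particle marginal of $\pi_N$ to $\mathcal N(s_Ne_1,I)$ tends to zero.

**Corollary 2.** *Almost surely, a sequence of independent fair signs is not realized by any compactly supported $F\in C^r(\mathbb R^d;\mathbb R^d)$, for any integers $d\ge1$ and $r>d^2$.*

For $r\ge2$, the least dimension in which compactly supported $C^r$ functions realize every sign sequence thus lies between $\sqrt r$ and $16r+35$.

### 4.3 Gradient Systems

**Proposition 1.** *The one-particle marginals of $\pi_N$ and $\pi_{N+1}$ have total variation distance tending to zero in each of the following cases.*

1. *The system is (Sys), and $F$ is a gradient.*
2. *$\pi_N\propto\exp\big(-\frac1{2N}\sum_{i,j}W(x^i,x^j)\big)\nu^{\otimes N}$, where $\nu$ is a probability measure on $\mathbb R^d$ and $W$ is bounded, continuous and symmetric.*

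The second case covers the Gibbs laws of two-layer networks with bounded continuous neurons, squared loss and weight decay. Its proof is the standard cavity computation, which we include for contrast.

## 5 Conclusion and Future Directions

The hypotheses of the fixed-$N$ theorem in [12] allow the limit to change arbitrarily from one value of $N$ to the next. Adding nondegenerate noise, finite smoothness in high dimension, and convergence of every mean-field solution does not prevent this.

Our interaction is not pairwise, and we do not know whether parity dependence can occur for nongradient pairwise drifts with nondegenerate noise. Corollary 2 also leaves open whether a $C^\infty$ function can realize a simple sequence such as $(-1)^N$. Finally, the optimal growth of the dimension with $r$ remains undetermined.

## A Reduction of the Particle System to Its Mean

We use two known results.

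- **Tracking** [12, Theorem 1]. The iterates of an admissible scheme have bounded second moments, and their interpolation is a Wasserstein asymptotic pseudotrajectory. In particular, let $Q_t$ be the semigroup of (Sys) and $\tau_k=\sum_{j\le k}\gamma_j$. For each $T$, we have $\mathcal W_2(\mathrm{law}(x_k),\mathrm{law}(x_j)Q_{\tau_k-\tau_j})\to0$ as $j\to\infty$, uniformly over $0\le\tau_k-\tau_j\le T$.
- **Harris' theorem** [9]. A diffusion with constant nondegenerate noise, whose drift is $-x$ plus a bounded Lipschitz field, has a unique invariant law. From $x$, its total variation distance to that law at time $t$ is at most $C(1+|x|^2)e^{-ct}$, with constants depending on the diffusion.

**Lemma A.1.** *Let $M\sim p_N$, and let $G^1,\dots,G^N$ be independent standard Gaussians, independent of $M$, with average $\bar G$. Then $\pi_N$ is the law of $(M+G^i-\bar G)_{i\le N}$, and every admissible scheme converges to $\pi_N$ in $\mathcal W_2$. Moreover, $\sup_N\mathbb E|M|^4<\infty$, and for every $a\in\mathbb R^d$,*

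$$\frac1N\mathcal W_2^2(\pi_N,\mathcal N(a,I)^{\otimes N})\le\mathbb E|M-a|^2+\frac dN.\tag{A.1}$$

*Proof.* Averaging (Sys) gives (Mean). The differences $X_t^i-M_t$ form an Ornstein–Uhlenbeck process driven by $W^i-\bar W$, which is independent of $\bar W$. This identifies $\pi_N$. Coupling with $(a+G^i)_i$ proves (A.1).

By variation of constants,

$$M_t=e^{-t}M_0+Y_t+G_t,\tag{A.2}$$

where $|Y_t|\le\|F\|_\infty$ and $G_t$ is a centered Gaussian with covariance at most $I/N$. This gives the moment bound.

The full system has a decomposition of the same form. Take initial laws $\mu_j$ with bounded second moments and times $t_j\to\infty$. The first term of the decomposition vanishes in $L^2$, and the others have bounded fourth moments. With Harris' theorem, this gives $\mu_jQ_{t_j}\to\pi_N$ in $\mathcal W_2$. Convergence is therefore uniform over such initial laws. Apply tracking with $\tau_k-\tau_j\in[T,T+1]$, and let first $k$ and then $T$ tend to infinity. ∎

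## B The Main Theorem

Unless stated otherwise, $c,C>0$ depend only on $r,d,\chi$. We build a treadmill for each $n\ge n_0$, where $n_0$ is large in terms of these and $\eta$. Set

$$q=q_n=n^{1/(4r+8)},\qquad J=8r+16,\qquad\text{so that }q^J=n^2.$$

### B.1 Construction

**§ Coordinates.** Identify $\mathbb R^d$ with $\mathbb C^{J+1}\times\mathbb R^{d-2J-2}$. The last factor is nontrivial, and we call its first unit vector $e$. Let

$$w=(\zeta_0,\dots,\zeta_J,y)\in\mathbb R\times\mathbb C^J\times\mathbb R^{d-2J-2}\cong\mathbb R^{d-1}.$$

For $|\ell|\le n^2+2$, $|w|\le5$, and a center $c_n$ chosen below, define

$$\Xi_n(\ell,w)=c_n+\Big(\big(q^{-1}e^{\,isq^{-j}+\zeta_j/(4q)}\big)_{j=0}^J,\ q^{-2}y\Big),\qquad s=\ell-\frac{y_1^2}{2q^4}.$$

**Lemma B.1.** *The map $\Xi_n$ is a diffeomorphism onto its image. Viewed as functions of $z\in\mathbb R^d$, its coordinates satisfy*

$$\Delta\ell=1,\quad\Delta w=0,\quad cq\le|\nabla\ell|\le Cq,\quad cq^4I\preceq\Gamma:=(\nabla w_i\cdot\nabla w_j)_{ij}\preceq Cq^4I.\tag{B.1}$$

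*For $1\le j\le r$, the $j$th derivatives of $\ell$ and $w$ are $O(q^{2j})$. For $0\le j\le r$, the $j$th derivatives of the coordinate fields $\partial_\ell$ and $\partial_{w_i}$ are $O(q^{j-1})$ and $O(q^{j-2})$, respectively.*

*Proof.* Suppose that two parameters have the same image, and denote their differences by $\delta$. They share $y$ and all $\operatorname{Re}\zeta_j$. For each $j$,

$$q^{-j}\delta s+\frac{\operatorname{Im}\delta\zeta_j}{4q}\in2\pi\mathbb Z,\qquad\Big|\frac{\operatorname{Im}\delta\zeta_j}{4q}\Big|\le\frac{5}{2q}.$$

If $q^{-j}|\delta s|\le3$, the first expression has modulus less than $2\pi$. It then vanishes, so $q^{-(j-1)}|\delta s|\le5/2$. Since $q^{-J}|\delta s|\le3$, descending induction shows that the expression vanishes for every $j$. As $\zeta_0$ is real, $\delta s=0$. Injectivity follows.

Locally, $s$ is a branch of the argument of the first complex coordinate of $z-c_n$. Each component of $w$ is, up to a constant, a linear combination of such arguments, logarithms of moduli, and Cartesian coordinates. All these functions are harmonic. Since $\ell=s+((z-c_n)\cdot e)^2/2$, we get $\Delta\ell=1$.

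Finally, consider the map $(\ell,w/q)\mapsto q(z-c_n)$. It consists of a shear with bounded coefficients, a fixed rescaling, and complex exponentials whose arguments have bounded real parts. Its derivatives and its inverse Jacobian are bounded uniformly in $n$. The derivatives of its local inverses are therefore also uniformly bounded. Rescaling gives the remaining estimates. ∎

**§ Placement.** The image of $\Xi_n$ lies in the interior of the closed ball $B_n$ with center $c_n$ and radius $R_n=2\sqrt d/q_n$. Put $h_n=q_n^{-1/2}\ge R_n$. We choose

$$c_n\in B(a_n+3h_ne_d,\,h_n)$$

inductively so that the balls $B_n$ are disjoint.

Any such ball lies in the slab $h_n\le z\cdot e_d\le5h_n$. An earlier ball $B_j$ can therefore meet it only if $h_j\le5h_n$, in which case $R_j\le25R_n$. The excluded fraction of possible centers is at most

$$n(26R_n/h_n)^d=Cq^{4r+8-d/2}<1,$$

so the choice is possible. Each $B_n$ lies within distance $5h_n$ of $a_n$, is contained in $B(0,3/2)$, and misses $\mathbb D$.

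**§ The field.** With $g$ as in (2), define

$$v_n=-\alpha\,g(\ell)\,\partial_\ell-q^{-2r}\beta\sum_iw_i\partial_{w_i},$$

$$\alpha=\chi(|\ell|-n^2)\,\chi(|w|-2),\qquad\beta=\chi(|\ell|-n^2)\,\chi(2|w|-1).$$

This field is supported in $\{|\ell|\le n^2+1,\ |w|\le3\}$ and extends smoothly by zero. Lemma B.1 gives

$$\|D^jv_n\|_\infty\le Cq^{2j}(n^{-1}q^{-1}+q^{-2r-2})\le Cq^{2j-2r-2},\qquad0\le j\le r.\tag{B.2}$$

The supports are disjoint and the $C^r$ norms tend to zero. Hence the series in

$$F=F_0+\sum_{n\ge n_0}v_n$$

converges in $C^r$, and $\|F-F_0\|_{C^r}\le\eta$ for large $n_0$.

### B.2 Supporting Lemmas

Let $N\ge n_0$ be large. We work with $Z_t=M_{Nt}$, whose generator is $\mathcal L=\Delta+Nv\cdot\nabla$. On the $n$th chart we have $v=v_n$, so

$$\mathcal L\ell=1-N\alpha g(\ell),\qquad\mathcal Lw=-Nq^{-2r}\beta w.\tag{B.3}$$

In that chart, let $U_n=\{|\ell|<n^2+2,\ |w|<4\}$. In the $N$th chart, define an entrance $S$, a core $K$ and a trap $T$ by

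$$S=\{|\ell|\le\tfrac{N^2}4,\ |w|\le\tfrac92\},\quad K=\{|\ell|\le\tfrac{N^2}2,\ |w|\le\tfrac14\},\quad T=\{|\ell|<N^2,\ |w|<\tfrac12\}.$$

**Lemma B.2 (Release).** *Let $O_n=U_n$ for $n\ne N$, and let $O_N=U_N\setminus S$. From any point of $O_n$, the mean exit time from $O_n$ is at most $Cn^3$.*

*Proof.* Set $\epsilon=1$ if $N>n$, $\epsilon=-1$ if $N<n$, and $\epsilon=\operatorname{sign}\ell$ if $N=n$. This sign is locally constant on $O_n$. We have $|ng-1|\le1/(3n)$ on the chart, and $|\ell|>N^2/4$ on $O_N$. In all three cases, (B.3) therefore gives

$$\epsilon\mathcal L\ell\le1\ \text{ on }O_n,\qquad\epsilon\mathcal L\ell\le-\frac1{16n}\ \text{ on }O_n\cap\{\alpha=1\}.$$

Choose a continuous even function $\vartheta:\mathbb R\to[0,1]$ that equals one on $[n^2,n^2+2]$ and has integral at most $8$. Define $f$ by $f(0)=0$ and $f'(t)=\exp(-\int_{-\infty}^t\vartheta)$, so that $e^{-8}\le f'\le1$. Then

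$$\mathcal L[f(\epsilon\ell)]=f'(\epsilon\ell)\big(\epsilon\mathcal L\ell-\vartheta(\ell)|\nabla\ell|^2\big)\le1.$$

This expression is at most $-c/n$ when $|\ell|\ge n^2$, by (B.1). The same holds when $|\ell|\le n^2$ and $|w|\le2$, because $\alpha=1$ there.

For the remaining region, use the convex $C^2$ function $H(w)=(|w|^2-1)_+^3$. Its gradient vanishes wherever $\beta\ne0$. Thus $\mathcal LH=\operatorname{tr}(\Gamma D^2H)\ge0$, and $\mathcal LH\ge cq^4\ge2$ when $|w|\ge2$.

It follows that $\mathcal L[f(\epsilon\ell)-H(w)]\le-c/n$ throughout $O_n$. This function has oscillation at most $Cn^2$, so Dynkin's formula proves the claim. ∎

**Lemma B.3 (Capture).** *From any point of $S$, the process hits $K$ by time $1$ with probability at least $c$.*

*Proof.* We may assume that the initial point $(\ell_0,w_0)$ has $|w_0|>1/4$. On the region $\{|\ell-\ell_0|<1,\ 1/4<|w|<5\}$, consider

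$$H=e^{-\lambda|w|^2}-e^{-25\lambda}-(\ell-\ell_0)^2.$$

The drift of $w$ points inward. Hence, for a sufficiently large constant $\lambda$,

$$\mathcal Le^{-\lambda|w|^2}\ge e^{-\lambda|w|^2}(4\lambda^2w^\top\Gamma w-2\lambda\operatorname{tr}\Gamma)\ge cq^4.$$

Also $|\mathcal L\ell|\le1$, so $\mathcal L(\ell-\ell_0)^2\le2+Cq^2$. Thus $\mathcal LH\ge cq^4$ for large $N$, and the mean exit time from the region is at most $Cq^{-4}$.

Initially, $H\ge c_0:=e^{-81\lambda/4}-e^{-25\lambda}>0$. On the boundary, $H\le1$, and $H\le0$ unless $|w|=1/4$. By optional stopping, the process exits through $|w|=1/4$, and hence into $K$, with probability at least $c_0$. The probability that exit takes longer than time $1$ is at most $Cq^{-4}\le c_0/2$. ∎

**Lemma B.4 (Retention).** *From any point of $K$, the probability of leaving $T$ by time $t$ is at most $C(1+Nt)e^{-c\sqrt N}$.*

*Proof.* On $T$ we have $\alpha=\beta=1$. Let $u$ denote either $2w$ or $\ell/N^2$. By (B.1) and (B.3), $\mathcal Lu=-\rho u$, and the Gram matrix of $\nabla u$ is at most $DI$, where respectively

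$$(\rho,D)=(Nq^{-2r},\ Cq^4)\qquad\text{or}\qquad(\rho,D)=\big(\tfrac1{4N^3},\ Cq^2N^{-4}\big).$$

Since $q^{2r+4}=\sqrt N$, both cases satisfy $\rho/D\ge c\sqrt N$ and $D\le C\sqrt N$. Choose $\kappa=c'\sqrt N$ with $\kappa\le\rho/(4D)$ in both cases. For $H_u=e^{\kappa(|u|^2-1)}$,

$$\mathcal LH_u\le\kappa H_u\big(2dD+4\kappa D|u|^2-2\rho|u|^2\big)\le\kappa H_u\big(2dD-\rho|u|^2\big).$$

For large $N$, this is nonpositive when $|u|\ge1/2$. Otherwise it is at most $CNe^{-3\kappa/4}$.

The sum of the two functions $H_u$ is at most $2e^{-3\kappa/4}$ on $K$ and at least $1$ on $\partial T$. Apply Dynkin's formula to this sum. ∎

It remains to move between treadmills. Call $n$ *visible* if $n=N$ or $N\|v_n\|_\infty>1$. By (B.2), a visible index satisfies $q_n^{2r+2}\le CN$. Since $r\ge2$, it follows that

$$q_n^2\le CN^{1/3},\qquad n\le CN^3.\tag{B.4}$$

Let $E$ be the closed ball of radius $7/4$ about the origin with the visible sets $U_n$ removed.

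**Lemma B.5 (Travel).** *From any point of $E$, the process hits $S$ by time $1$ with probability at least $\exp(-CN^{1/3})$.*

*Proof.* We first show that any two points of $E$ are joined in $E$ by a path of length at most $C$. Let $w^*$ have $y_1=4$ and all other components zero.

From a point of $B_n\setminus U_n$, with $n$ visible, move in direction $e$. If this ray meets $\overline{U_n}$, stop at the first contact. Keep $\ell$ fixed and move $w$ to $w^*$ within $\partial U_n$, along a great circle if $|w|=4$ and along a segment otherwise. Then continue in direction $e$. The path cannot enter $U_n$ afterwards, because $(z-c_n)\cdot e<4q_n^{-2}$ on $U_n$. It reaches $\partial B_n$ after length at most $C/q_n$.

Two points outside the interiors of the visible balls can be joined by a segment in which each chord of a visible ball is replaced by a shortest spherical arc. The balls are disjoint, so this path lies in $E$. The replacement multiplies its length by at most $\pi/2$. This proves the claim about paths.

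Next, a segment from $\operatorname{supp}v_n$ to the complement of $U_n$ must change $|\ell|$ or $|w|$ by at least one. By (B.1), its length is at least $cq_n^{-2}$. Take $\delta=cN^{-1/3}$ with $c$ small. By (B.4), the $\delta$-neighborhood of $E$ misses every visible support. It also lies in $B(0,2)$, so $N|v|\le1$ there. Decreasing $c$ if necessary, we have $B(z^*,\delta)\subset S$ for $z^*=\Xi_N(0,w^*)\in E$.

Along a path from the initial point to $z^*$, choose at most $C/\delta$ points $z_j$ with consecutive distances at most $\delta/4$. From any point of $B(z_j,\delta/8)$, with probability at least $c$ the process stays in $B(z_j,\delta)$ for time $\delta^2$ and ends in $B(z_{j+1},\delta/8)$. This follows from Brownian scaling and Girsanov's theorem, since the drift is bounded by one in that ball.

By the Markov property, the process completes the chain with probability at least $e^{-C/\delta}$. The total time is at most $C\delta\le1$. ∎

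### B.3 Proof of Theorem 1

**§ Reaching the core.** We claim that the mean hitting time of $E\cup S$ from any $z$ is at most $C(N^9+|z|^2)$. Inside a visible $U_n$, this follows from Lemma B.2 and (B.4).

For $|z|>7/4$, the field is radial and points inward. Put $H(z)=|z|^2-A|z|^{-d}$ with $A=2\cdot3^{d+2}$. For $N\ge d$,

$$\mathcal LH\le2d-2dA|z|^{-d-2}-2N|z|^2\mathbf 1_{\{|z|\ge3\}}\le-1.$$

The function $H$ is bounded below in this region, and the sphere of radius $7/4$ lies in $E$. This proves the claim.

Starting from $E\cup S$, run the process for time $2$ and then wait until it is again in $E\cup S$. By (A.2) and the claim, one such attempt has mean duration at most $CN^9$. By Lemmas B.3 and B.5, it visits $K$ with probability at least $\exp(-CN^{1/3})$. Both bounds are uniform in the starting point. Repeating attempts, the strong Markov property shows that the hitting time $\tau_K$ satisfies

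$$\mathbb E_z\tau_K\le\exp(CN^{1/3})+C|z|^2.\tag{B.5}$$

**§ Concentration of the invariant law.** Start $Z$ from $p_N$ and take $t=\exp(N^{2/5})$. If $Z_t\notin T$, then either $\tau_K>t$ or the process left $T$ within time $t$ after $\tau_K$. By (B.5) and Lemmas A.1 and B.4,

$$p_N(T^c)\le e^{CN^{1/3}-N^{2/5}}+C(1+Nt)e^{-c\sqrt N}\le e^{-N^{1/3}}$$

for large $N$. Since $T\subset B_N$, Cauchy–Schwarz and the fourth moment bound give

$$\int|z-a_N|^2\,p_N(dz)\le25h_N^2+Ce^{-N^{1/3}/2}\le CN^{-1/(4r+8)}.$$

Lemma A.1 now yields (3). The finitely many remaining values of $N$ are covered by enlarging $C$, which may then depend on $\eta$.

**§ The mean-field equation.** The mean $m_t$ of a solution satisfies $\dot m_t=v(m_t)$, and the centered particle is an Ornstein–Uhlenbeck process with invariant law $\mathcal N(0,I)$. It therefore suffices to show that every orbit of $v$ converges, since its limit must be a zero of $v$.

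A nonconstant orbit cannot reach a zero of $v$ in finite time. It thus remains either in $\{|z|>2\}$ or in the support of a single $v_n$. In the first case, it moves inward along a ray. In the second, $\ell$ is bounded and nonincreasing, and $w$ moves inward along a ray. In both cases the orbit converges. Finally, $v$ vanishes on $\mathbb D$. ∎

## C Proofs of the Remaining Results

### C.1 Proof of Theorem 2

Here constants depend only on $d$ and $R$. Write $p$ for $p_N^F$ and for its continuous positive density, and let $\mathcal L=\Delta+Nv\cdot\nabla$. Fix $f\in C_c^\infty$ with $0\le f\le1$. By Harris' theorem and elliptic regularity,

$$\psi(z)=\int_0^\infty\big(\mathbb E_zf(Z_t)-p(f)\big)\,dt$$

is a $C^2$ function of at most quadratic growth with $\mathcal L\psi=p(f)-f$. In particular, $|\mathcal L\psi|\le1$.

**§ A local energy bound.** Let $\varphi$ be convex and $C^2$, with $0\le\varphi'\le1$. Apply Itô's formula to $\varphi(\psi(Z_t))$ in stationarity. The variable $\sup_{t\le1}|\psi(Z_t)|$ is integrable, so localization and monotone convergence give

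$$\int\varphi''(\psi)|\nabla\psi|^2dp=-\int\varphi'(\psi)\,\mathcal L\psi\,dp\le1.$$

Given a ball $B$ and $\varepsilon>0$, we can take $\varphi''=1/(\operatorname{osc}_B\psi+\varepsilon)$ on the interval $\psi(B)$. Letting $\varepsilon\to0$ yields

$$\int_B|\nabla\psi|^2dp\le\operatorname{osc}_B\psi.\tag{C.1}$$

**§ A pointwise bound.** We show that

$$p(x)|\nabla\psi(x)|\le CN^{d-1}\qquad\text{for }|x|\le R.\tag{C.2}$$

Put $\delta=1/N$ and $B=B(x,\delta)$. The density solves $\Delta p-\operatorname{div}(Nvp)=0$, and $N|v|\le C/\delta$ on $B(x,4\delta)$. Harnack's inequality [8, Theorem 8.20] gives $\sup_Bp\le C\inf_Bp$. In particular, $p(x)\le C\delta^{-d}$.

Assume $\nabla\psi(x)\ne0$, and let $y$ maximize $(\delta-|y-x|)^d|\nabla\psi(y)|$ on $\overline B$. Set $\rho=(\delta-|y-x|)/2$ and $G=|\nabla\psi(y)|$. Maximality gives

$$\delta^d|\nabla\psi(x)|\le(2\rho)^dG,\qquad|\nabla\psi|\le2^dG\ \text{ on }B(y,\rho).\tag{C.3}$$

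If $G\le\rho$, then $|\nabla\psi(x)|\le\delta$, and (C.2) follows.

Otherwise, $|\Delta\psi|\le1+CG/\delta\le CG/\rho$ on $B(y,\rho)$. The function $\xi\mapsto(\psi(y+\rho\xi)-\psi(y))/(\rho G)$ and its Laplacian are then bounded by $C$ on the unit ball. The interior $C^{1,1/2}$ estimate for the Laplacian shows that $|\nabla\psi|\ge G/2$ on $B(y,c\rho)$. Applying (C.1) to $B(y,\rho)$, we obtain

$$c\,p(x)\,G^2\rho^d\le CG\rho.$$

Hence $p(x)\rho^dG\le C\delta$. Together with (C.3), this proves (C.2).

**§ Interpolation.** For $\theta\in[0,1]$, let $p_\theta,\mathcal L_\theta,\psi_\theta$ correspond to $F+\theta(\widetilde F-F)$. The function $\mathcal L_{\theta'}\psi_\theta$ is bounded, and by the same localization it has mean zero under $p_{\theta'}$. Therefore

$$p_{\theta'}(f)-p_\theta(f)=(\theta'-\theta)\,N\int(\widetilde F-F)\cdot\nabla\psi_\theta\,dp_{\theta'}.$$

The integrand is continuous and compactly supported. Since $f$ is arbitrary, this identity first shows that $p_{\theta'}\to p_\theta$ weakly as $\theta'\to\theta$. It then shows that $\theta\mapsto p_\theta(f)$ is differentiable. By (C.2), the derivative has modulus at most $CN^d\|\widetilde F-F\|_{L^1}$. Apply the mean value theorem and take the supremum over $f$. ∎

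### C.2 Proofs of the Corollaries

*Proof of Corollary 1.* Apply Theorem 1 with $a_N=e_1$ on $A$ and $a_N=-e_1$ elsewhere. The squared distance between two joint laws is at least the sum of the squared distances between their marginals, and $\pi_N$ is exchangeable. This gives the two limits. They are at distance $2$, so every $\mu_\infty$ is at distance at least $1$ from one of them. ∎

*Proof of Corollary 2.* The one-particle marginal of $\pi_N$ is $p_N*\mathcal N(0,(1-1/N)I)$. If $F$ realizes $s$, comparing means and second moments gives $\int|z-s_Ne_1|^2dp_N\to0$. Hence, for some $N_0$,

$$p_N^F\{z:s_Nz_1>0\}\ge3/4\qquad\text{for all }N\ge N_0.\tag{C.4}$$

Fix integers $d,R,N_0$ and $r>d^2$. Consider all $F$ supported in the ball of radius $R$ with $\|F\|_{C^r}\le R$. By [13], this class can be covered by $\exp(C\varepsilon^{-d/r})$ sets of diameter at most $\varepsilon$ in the uniform norm.

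Take $\varepsilon=cL^{-d}$ with $c$ small. By Theorem 2, two functions of the class in the same set have invariant laws within distance $1/4$ for every $N\le L$. Any sign sequences for which they satisfy (C.4) must then agree on $[N_0,L]$.

The sequences satisfying (C.4) for some $F$ in the class thus lie in an event of probability at most $2^{-(L-N_0)}\exp(CL^{d^2/r})$. This tends to zero as $L\to\infty$. Take a countable union over $d,r,R,N_0$. ∎

### C.3 Proof of Proposition 1

In the first case, write $v=-\nabla U$ with $\min U=0$. Then $p_N\propto e^{-NU}$, and $U\to0$ in $p_N$-probability. The density of $p_{N+1}$ with respect to $p_N$ is proportional to $e^{-U}\le1$, so $\|p_{N+1}-p_N\|_{\mathrm{TV}}\to0$. The Gaussian factors $\mathcal N(0,(1-1/N)I)$ also converge in total variation, which proves the claim.

In the second case, put $W_\mu(x)=\int W(x,y)\,\mu(dy)$ and $\mathcal E(\mu)=\frac12\int W_\mu\,d\mu$. Integrate the last particle out of $\pi_{N+1}$. The density of the remaining particles with respect to $\pi_N$ is proportional to

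$$\exp\big(-\Psi(\widehat\mu)+O(1/N)\big),\qquad\Psi(\mu)=-\mathcal E(\mu)-\log\int e^{-W_\mu}d\nu.$$

The functional $\Psi$ is bounded and weakly continuous. By the theorems of Sanov and Varadhan, $\widehat\mu$ concentrates under $\pi_N$ on the compact set of minimizers of $\mathcal E+\mathrm{KL}(\cdot\,\|\,\nu)$.

Each minimizer satisfies $d\mu/d\nu\propto e^{-W_\mu}$, so $\Psi(\mu)$ equals the minimum value. Hence $\Psi(\widehat\mu)$ converges in probability to a constant. The normalized density therefore tends to one in $L^1(\pi_N)$, and passing to one-particle marginals completes the proof. ∎
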